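# Fairness Without Leveling Down: One Way for Two Groups, None for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parity constraint on an attribute-blind classifier can lower the selection rate of every group. We ask whether a better-designed fairness requirement could avoid this. We study all regulations at once: arbitrary constraints, penalties and incentive-compatible mechanisms, designed with knowledge of the data distribution but not of the decision-maker's payoffs. A regulation is *safe* if it never lowers all groups' rates and never makes an exactly fair decision-maker unfair. Under overlap and continuity conditions, the answer depends on the number of groups. With two groups, the deterministic safe regulations form exactly one family, built from floors on a statistic that we call the *unmasked rate*. These floors can enforce any level of parity, and no candidate loses. With three or more groups, every safe regulation is degenerate: for each decision-maker, it either changes nothing or leaves no candidate rejected with certainty. The same holds for equalized odds with two groups. For deterministic regulations we also determine, up to a constant factor, how much is gained by tolerating violations of size $\varepsilon$.

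## 1. Introduction

Fairness requirements in machine learning (ML) are meant to help disadvantaged groups, but a decision-maker can sometimes meet them most cheaply by treating everyone worse. Mittelstadt et al. (2023) document this *leveling down* and propose replacing parity constraints with minimum rates. Yang, Chang and Chen (2026) show that the problem persists for Bayes-optimal classifiers and depends on the deployment regime. If the classifier may use the sensitive attribute, a parity constraint never lowers the disadvantaged group's rate. If it may not, both groups' rates can fall, because rejecting candidates who look advantaged also rejects the *masked* disadvantaged candidates among them.

Masking also undermines minimum rates. Suppose that a feature is present in 80% of group 1 and 20% of group 0. A lender accepts half of the applicants who have it and half of those who do not, so both groups have rate 50%. Now require a rate of 60% for each group. If the remaining applicants with the feature are much cheaper to accept, the lender takes all of them. The rates become 90% and 60%, and a fair lender has been made unfair.

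These are failures of particular rules. They leave the design question open: *is there any way to promote parity in attribute-blind decisions that neither levels down nor creates disparity?*

We answer this question at the population level. The regulator may attach any penalty, finite or infinite, to each classifier, and may use the entire data distribution in doing so. We assume no convexity or continuity of the penalty. The regulator does not know the payoffs of the decision-maker, whom we call the firm. **We obtain three main results.**

**First**, with two groups there is a solution, and it is unique. Subtract the contribution of masked candidates from each group's rate and put a common floor on what remains. No candidate then loses, the gap never widens, and a high enough floor closes it (Theorem 1). Conversely, every deterministic safe regulation acts as a menu of such floors (Theorem 2).

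**Second**, with three or more groups there is no solution. A safe regulation that changes a firm's decisions at all must give every candidate, however unqualified, a positive chance of selection. If decisions are deterministic, the firm must accept everyone (Theorem 3). Equalized odds meets the same obstacle with only two groups.

**Third**, the impossibility is stable. If violations of size $\varepsilon$ are tolerated, the possible effect of a deterministic regulation is of the same order as that of requiring firms to accept a few candidates who barely affect parity (Theorem 4).

Section 2 reviews related work and Section 3 sets up the model. Section 4 treats two groups and Section 5 treats three or more. All proofs are in the appendix.

## 2. Related Work

One line of work derives the optimal classifier under a given fairness notion (Menon and Williamson 2018, Zeng et al. 2024) and studies whom such notions harm (Lipton et al. 2018, Liu et al. 2018, Hu and Chen 2020). The closest papers are Yang et al. (2026) and Ben-Porat et al. (2021). The first gives conditions on the distribution under which three standard notions level down in the blind regime. We take its notion-conditioned rates and its idea of masked candidates. The second shows that welfare-equalizing constraints protect the disadvantaged group in the aware regime. We take its model of a regulated firm with candidate-specific gains and losses. Both fix a family of constraints and derive its effects. We fix the desired effects and determine which regulations have them.

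A second line contrasts equality with priority to the worse off (Parfit 1997). The minimum rates of Mittelstadt et al. (2023) belong to this line, and Valdrighi et al. (2026) compare Rawlsian and egalitarian penalties under group-specific thresholds. Our two requirements take one weak commitment from each view. Our floor uses the Jordan decomposition of the difference between the groups' feature laws, which Chzhen and Schreuder (2020) and Divol and Gaucher (2024) used to describe blind predictors satisfying demographic parity.

Finally, the impossibility theorems of Kleinberg et al. (2017) and Chouldechova (2017) show that given criteria conflict on a single predictor. Ours ranges over all criteria and concerns how firms respond to them. In this respect it resembles Kojima et al. (2020), who characterize the hiring constraints that preserve substitutability of employers' demand.

## 3. Preliminaries

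### 3.1 Classification

Let $X\in\mathcal X$ be the features, $S\in\{0,\dots,K-1\}$ the group and $Y\in\{0,1\}$ the label, with $\eta(x)=P(Y=1\mid X=x)\in(0,1)$. A blind classifier is a measurable $f:\mathcal X\to[0,1]$, giving the probability of selection. We identify a set with its indicator and ignore null sets.

Let $P_s$ be the law of $X$ given $S=s$ and $Y\in y^\star$. The choices $y^\star=\{0,1\}$, $\{1\}$ and $\{0\}$ give demographic parity, equal opportunity and predictive equality. Put $\mu=K^{-1}\sum_sP_s$ and $p_s=dP_s/d\mu\le K$. All integrals are with respect to $\mu$. The group rates and their gap are

$$\mathrm{Rate}_s(f)=\int fp_s,\qquad \Delta(f)=\max_s\mathrm{Rate}_s(f)-\min_s\mathrm{Rate}_s(f).$$

With $d=K-1$, define

$$\nu=\frac{(p_1-p_0,\dots,p_d-p_0)}{K\sqrt d},\qquad m(f)=\int f\nu .$$

Then $|\nu|\le1$, $m(\mathcal X)=0$ and $|m(f)|\le\Delta(f)$. We call $f$ *balanced* if $m(f)=0$, which is equivalent to $\Delta(f)=0$.

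**Assumption 1 (Overlap and Continuity).** (a) Each $p_s$ is positive almost everywhere. (b) The measure $\mu$ is atomless, and $\mu(\theta\cdot\nu=0)=0$ for every $\theta\ne0$.

Part (a) says that features never rule out a group. Part (b) holds whenever $\nu(X)$ has a density, as Yang et al. (2026) assume of their correction term. Both parts hold when the $P_s$ are distinct nondegenerate Gaussians, in any dimension. We maintain Assumption 1 unless stated otherwise.

A *firm* is an integrable function $u$ that is nonzero almost everywhere. Its payoff is $\langle u,f\rangle=\int uf$, and its unique unregulated optimum is $f_u^*=\mathbf 1[u>0]$. A gain $\alpha_+(x)$ per true positive and a loss $\alpha_-(x)$ per false positive give

$$u=\big(\alpha_+\eta-\alpha_-(1-\eta)\big)\,dP_X/d\mu,$$

and every $u$ arises in this way. The usual cost-sensitive risk is the case $\alpha_+=1-c$, $\alpha_-=c$.

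### 3.2 Fairness Regulation

**Definition 1 (Regulation).** A regulation consists of a penalty $\Omega$ from classifiers to $\mathbb R\cup\{+\infty\}$, not identically infinite, and a response

$$f_u\in\arg\max_f\ \{\langle u,f\rangle-\Omega(f)\}$$

for each firm $u$. It is *deterministic* if every $f_u$ is an indicator.

Hard constraints are penalties with values in $\{0,\infty\}$, and subsidies are negative penalties. The regulator may choose how ties are broken. Penalties that depend on finitely many rates admit deterministic responses whenever they admit any (Lemma A1).

The definition also covers mechanisms in which a firm reports $u$, is assigned $f_u$ and pays $t_u$. If truthful reporting is optimal, set $\Omega(f_u)=t_u$ and $\Omega=\infty$ elsewhere. This is the taxation principle (Hammond 1979). Thus a rule that refers to the firm's unregulated decisions is covered whenever the firm cannot gain by misreporting them.

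**Definition 2 (Safety).** A regulation is *$\varepsilon$-safe* if the following hold for every firm $u$.

- **(NL) No leveling down.** At least one group $s$ has $\mathrm{Rate}_s(f_u)\ge\mathrm{Rate}_s(f_u^*)-\varepsilon$.
- **(ND) No new disparity.** If $\Delta(f_u^*)=0$, then $\Delta(f_u)\le\varepsilon$.

It is *safe* if it is $0$-safe. Without further qualification, (NL) and (ND) refer to $\varepsilon=0$.

Both requirements are weak. (NL) forbids only that all groups lose together, so it follows from any guarantee for the disadvantaged group. (ND) says nothing about firms that start out unfair. Parity constraints satisfy (ND), and minimum rates satisfy (NL).

**Definition 3 (Degeneracy).** A regulation is *degenerate* if, for each firm, either $f_u=f_u^*$ or $f_u>0$ almost everywhere.

Doing nothing, requiring universal acceptance, and admitting a fixed fraction of all candidates by lottery are safe and degenerate. The question is whether anything else is safe. Our first observation rules out the usual notions for every $K\ge2$.

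**Proposition 1 (Leaving Fair Firms Alone Forces Leveling Down).** *Suppose that the classifier $f\equiv0$ minimizes $\Omega$, or that $f_u=f_u^*$ whenever $\Delta(f_u^*)=0$. If (NL) holds, then $f_u=f_u^*$ for every firm.*

The first hypothesis covers any criterion that regards rejecting everyone as perfectly fair, including parity, individual and counterfactual criteria. If such a criterion affects any firm, it lowers every group's rate at some firm. An effective safe regulation must therefore sometimes expand selection at firms that are already fair.

## 4. Safe Regulation with Two Groups

### 4.1 Impact on Different Groups

Let $K=2$ and write $\mathrm{DM}(f)=\mathrm{Rate}_1(f)-\mathrm{Rate}_0(f)$. The masked candidates at $x$ are those from the group with the smaller density there.

**Definition 4 (Unmasked Rate).** The unmasked rate of group $s$ is

$$U_s(f)=\mathrm{Rate}_s(f)-\int f\min(p_0,p_1)=\int f\,(p_s-p_{1-s})_+ .$$

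Let $\kappa(f)=\min\{U_0(f),U_1(f)\}$. Its largest value $V=\kappa(\mathcal X)$ is the total variation distance between $P_0$ and $P_1$. The *unmasked floor* at level $\rho\in[0,V]$ is the constraint $\kappa(f)\ge\rho$. A *menu of floors* is a penalty $\psi(\kappa(f))$, where $\psi:[0,V]\to\mathbb R\cup\{\infty\}$ is nonincreasing and lower semicontinuous, and $\psi(V)<\infty$.

Under a menu, the firm chooses its floor and pays less for a higher one. A single floor is a special case.

**Theorem 1 (Unmasked Floors Level Up).** *Under any menu of floors, every firm has a deterministic best response. Every best response $f$ satisfies $f\ge f_u^*$ and, with $\rho=\kappa(f)$,*

$$\mathrm{DM}(f)=\max\{U_1(f_u^*),\rho\}-\max\{U_0(f_u^*),\rho\}.\tag{1}$$

*Under a single floor, (1) also holds with $\rho$ equal to its level. In particular, every menu of floors is safe.*

Theorem 1 gives much more than safety. No individual candidate loses. As the floor rises, the gap moves monotonically to zero and never changes sign. The regulator does not need to know which group a firm disadvantages.

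The floor can also be audited without estimating $p_0$ or $p_1$, because $U_1(f)=\max_{0\le h\le f}\mathrm{DM}(h)$ and symmetrically for $U_0$. A firm complies exactly when it can split its selected pool, using $X$, into one part with $\mathrm{DM}\ge\rho$ and another with $\mathrm{DM}\le-\rho$. The auditor only measures the group rates of the two parts.

**Theorem 2 (Uniqueness).** *Let $K=2$. For every safe regulation there is a menu of floors $\psi\circ\kappa$ such that each deterministic response $f_u$ is a best response to that menu and satisfies $\Omega(f_u)=\psi(\kappa(f_u))$. Hence a deterministic regulation is safe if and only if its responses are best responses to some menu of floors.*

For deterministic regulations, the two weak requirements therefore imply all the guarantees of Theorem 1. They also identify the rule that should replace the constraint $|\mathrm{DM}(f)|\le\delta$.

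**Corollary 1 (The Least Restrictive Guarantee of $\delta$-Fairness).** *Let $\delta\in[0,V]$. The floor at level $V-\delta$ gives $\Delta(f_u)\le\delta$ for every firm. Conversely, if a deterministic regulation satisfies (NL) and gives $\Delta(f_u)\le\delta$ for every firm, then all its responses satisfy this floor.*

**Corollary 2 (Group Rates Are Not Enough).** *Let $\Omega(f)=\Psi(\int fq_1,\dots,\int fq_k)$, with $\Psi$ lower semicontinuous and each $q_j$ integrable. Suppose that $|p_1-p_0|$ is not a linear combination of $q_1,\dots,q_k$ and $p_1-p_0$. If the regulation is safe, it is degenerate. This applies to all such penalties on the two group rates whenever $p_1-p_0$ takes more than two values.*

Corollary 2 covers ratio rules, minimum rates, maximin objectives and their combinations with parity constraints. Corollary 1 shows that a universal guarantee is expensive: exact parity at every conceivable firm requires universal acceptance. For a given firm, the floor $\max_sU_s(f_u^*)$ already achieves exact parity.

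### 4.2 Mechanism: The Role of One-Sided Exchanges

For any $K$, define the *effective penalty* of a set $A$ by

$$\omega(A)=\lim_{r\downarrow0}\ \inf\Big\{\Omega(f):\int|f-\mathbf 1_A|<r\Big\}.$$

Call a set *one-sided* if $\theta\cdot\nu>0$ on it for some $\theta$.

**Lemma 1 (Two Moves).**

*(i) Under (NL), $\omega(G)\le\Omega(f)$ whenever $f\le\mathbf 1_G$, and $\omega(G)\le\omega(A)$ whenever $A\subseteq G$.*

*(ii) Under (NL) and (ND), $\omega(B)=\omega(A)$ whenever $B\subseteq A$ is balanced and $A\setminus B$ is one-sided.*

**Adding candidates cannot be penalized.** Otherwise a firm that barely wants them would drop some of them. Because of masking, every group would lose.

**A one-sided addition to a balanced pool cannot be rewarded.** Otherwise a fair firm that barely objects to those candidates would take some of them and become unfair.

It follows that the regulator must be indifferent between two balanced pools whose symmetric difference is one-sided. With two groups there are only two sides, $\{p_1>p_0\}$ and $\{p_1<p_0\}$. Exchanges within a side preserve $\kappa$, and they connect any two balanced pools with the same $\kappa$. This is why $\kappa$ is the only statistic that can be rewarded.

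## 5. Safe Regulation with Three or More Groups

### 5.1 Impact on Different Groups

**Theorem 3 (Impossibility).** *If $K\ge3$, every safe regulation is degenerate. In particular, under a deterministic safe regulation, each firm either keeps its unregulated classifier or accepts everyone.*

Equivalently, suppose that a regulation changes the decisions of even one firm, and that this firm still rejects some candidates outright. Then it either lowers every group's rate at some firm or makes some exactly fair firm unfair.

Blindness is essential. In the aware regime the groups' inputs have disjoint supports. The proof of Theorem 1 then shows that the minimum rates $\mathrm{Rate}_s(f)\ge\rho$ yield the rates $\max\{\mathrm{Rate}_s(f_u^*),\rho\}$, so they are safe for every $K$.

We next allow small violations. Define

$$\varphi(\varepsilon)=\sup\Big\{\mu(E):\int_E|\nu|\le\varepsilon\Big\}.$$

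This is the largest mass of candidates whose total influence on parity is at most $\varepsilon$. For every $t>0$ we have $\varphi(\varepsilon)\le\mu(|\nu|<t)+\varepsilon/t$. Hence $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$. It is $O(\varepsilon^{1-1/K})$ if $\nu$ has a bounded density, and $O(\varepsilon)$ if $|\nu|$ is bounded away from zero.

**Theorem 4 (The Sharp Value of Tolerance).** *Let $K\ge3$ and suppose that $p_s\ge p_{\min}>0$ for all $s$. There is a constant $C$, depending only on $P_0,\dots,P_{K-1}$, such that for every $\varepsilon>0$, every deterministic $\varepsilon$-safe regulation and every firm with $|u|\le1$,*

$$\min\big\{\langle u,f_u^*-f_u\rangle,\ \mu(f_u=0)\big\}\le C\varphi(\varepsilon).\tag{2}$$

*For every $\varepsilon>0$, some such regulation and firm make the left side at least $\varphi(\varepsilon)/C$.*

The first term in (2) equals $\int|u|\,|f_u-f_u^*|$, the firm's total stake in the decisions that were changed. So a nearly safe regulation either makes the firm accept nearly everyone or changes only decisions in which it has almost nothing at stake.

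The proofs use the number of groups only through the number $d$ of parity conditions. Equalized odds (Hardt et al. 2016) imposes two conditions on two groups. To treat it, let $\mu$ be the average of the four laws of the input given $(S,Y)=(s,y)$, with densities $p_{s,y}$. Put $\nu=(p_{1,1}-p_{0,1},\,p_{1,0}-p_{0,0})/(4\sqrt2)$, and let $\Delta$ be the larger of the absolute gaps in true and false positive rates.

**Corollary 3 (Equalized Odds).**

*(i) In the blind regime, under Assumption 1 for these four laws and this $\nu$, Theorems 3 and 4 hold for equalized odds with two groups. Here (NL) concerns at least one of the four rates.*

*(ii) In the aware regime, replace Assumption 1 by the assumption that $P(Y=1\mid X,S)$ has a continuous distribution within each group. Then every regulation that satisfies (ND) and never lowers either group's selection rate is degenerate.*

### 5.2 Mechanism: The Role of the Third Group

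The direction $\nu(x)/|\nu(x)|$ records how selecting $x$ disturbs parity. With two groups the possible directions are two opposite points, and no half-space contains both. With three groups they lie on a circle, where half-spaces overlap.

A regulator who is indifferent to one-sided exchanges can now be led around this circle. Remove some candidates from one region and restore balance within a neighboring region. Then pass the adjustment on to the next region. When the removed candidates are balanced in total, the adjustments cancel. The selected pool is now smaller, and its penalty has not risen. Repeating the cycle empties the pool.

The process needs only a few rejected candidates to start. Thus every pool other than the whole population has the same effective penalty as the empty pool. Under $\varepsilon$-safety each exchange introduces an error, but each cycle resets every region, so the errors do not accumulate. This gives the sharp order in Theorem 4.

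## 6. Conclusion

We have determined when attribute-blind fairness regulation can avoid both leveling down and new disparity. For one parity condition between two groups, the solution is a floor on unmasked rates. For three or more groups, or for equalized odds, only degenerate regulations are safe.

These are guarantees over all private payoffs, and they do not say how often a given rule fails in practice. We have not classified the randomized responses that are safe for two groups. Theorem 4 covers deterministic regulations only, and its constant depends on the population. A regulator facing three or more groups must learn something about firms' payoffs, permit use of the sensitive attribute, rely on a lottery open to all candidates, or accept that the rule will sometimes backfire.

## Appendix A. Basic Lemmas

We use Lyapunov's convexity theorem in the following form (see Lindenstrauss 1966).

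**Lemma A1 (Lyapunov).** *Let $\mu$ be atomless and let $q$ be an integrable $\mathbb R^k$-valued function. For measurable $E$, the sets $\{\int_Fq:F\subseteq E\}$ and $\{\int_Efq:0\le f\le1\}$ coincide and are compact and convex.*

Optimality for the firm $u\equiv1$ shows that $\Omega$ is bounded below. By its definition, $\omega$ is lower semicontinuous for the distance $\mu(A\triangle A')$, and $\omega(A)\le\Omega(A)$. Passing to the limit in the optimality of $f_u$ gives

$$\langle u,f_u\rangle-\Omega(f_u)\ \ge\ \langle u,\mathbf 1_A\rangle-\omega(A)\qquad\text{for all }A.\tag{A.1}$$

**Lemma A2 (Pinning).** *Let $B\subseteq G$ and $e(f)=\int_B(1-f)+\int_{G^c}f$. Suppose that $e(f_n)\to0$ and $\limsup\Omega(f_n)\le t<\infty$. For either choice of $H\in\{B,G\}$, there are firms with unregulated optimum $H$ whose responses $h_n$ satisfy $e(h_n)\to0$ and $\limsup\Omega(h_n)\le t$.*

*Proof.* Choose $L_n\to\infty$ with $L_ne(f_n)\to0$. Let $u_n=L_n$ on $B$ and $u_n=-L_n$ on $G^c$. On $G\setminus B$, let $u_n=1/n$ if $H=G$ and $u_n=-1/n$ otherwise. Optimality of $h_n=f_{u_n}$ gives

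$$\Omega(h_n)+L_ne(h_n)\le\Omega(f_n)+L_ne(f_n)+1/n.$$

Both claims follow because $\Omega$ is bounded below. ∎

**Proof of Lemma 1.** (i) Suppose that $\int_{G^c}f_n\to0$ and $\limsup\Omega(f_n)\le t<\infty$. Apply Lemma A2 with $B=\varnothing$ and $H=G$. By (NL), for each $n$ some group $s$ satisfies

$$\int_G(1-h_n)p_s\le\int_{G^c}h_np_s\le Ke(h_n).$$

Hence $\int_G(1-h_n)\min_sp_s\to0$. Since $\min_sp_s>0$ almost everywhere, $h_n\to\mathbf 1_G$ in $L^1$, and so $\omega(G)\le t$. For the first claim take $f_n=f$. For the second take $f_n\to\mathbf 1_A$ with $\Omega(f_n)\to\omega(A)$.

(ii) By (i) it suffices to show $\omega(B)\le\omega(A)$ when $\omega(A)<\infty$. Take $f_n\to\mathbf 1_A$ with $\Omega(f_n)\to\omega(A)$, and apply Lemma A2 with $G=A$ and $H=B$. By (ND), $m(h_n)=0$. Since $m(B)=0$ and $e(h_n)\to0$, we get $\int_{A\setminus B}h_n\,\theta\cdot\nu\to0$, where $\theta\cdot\nu>0$ on $A\setminus B$. Thus $h_n\to\mathbf 1_B$ in $L^1$, and $\omega(B)\le\omega(A)$. ∎

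**Lemma A3 (A Test for Degeneracy).** *Assume (NL). If $\omega(\varnothing)\le\Omega(f_u)$, then $f_u=f_u^*$. If $\omega(\varnothing)\le\omega(A)$ whenever $\mu(A)<1$, the regulation is degenerate.*

*Proof.* In the first case Lemma 1(i) gives $\omega(\{u>0\})\le\Omega(f_u)$. By (A.1), $\langle u,f_u\rangle\ge\langle u,f_u^*\rangle$, so $f_u=f_u^*$. For the second claim, suppose that $A=\{f_u>0\}$ has $\mu(A)<1$. Then $\omega(\varnothing)\le\omega(A)\le\Omega(f_u)$ by Lemma 1(i), and the first claim applies. ∎

**Proof of Proposition 1.** Under the second hypothesis the firm $u\equiv-1/n$ chooses $f\equiv0$. So $\Omega(0)\le\Omega(f)+1/n$ for all $f$ and $n$, which is the first hypothesis. It gives $\omega(\varnothing)\le\Omega(f_u)$ for every $u$, and Lemma A3 applies. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 1.** By Lemma A1, the triples $(\langle u,f\rangle,U_0(f),U_1(f))$ form a compact set, and each is attained by an indicator. The objective is upper semicontinuous in this triple, so a deterministic best response exists.

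Let $f$ be a best response, and let $\rho$ be $\kappa(f)$ or the level of the single floor. Since $\psi$ is nonincreasing, $f$ maximizes $\langle u,\cdot\rangle$ subject to $U_0,U_1\ge\rho$. The classifier $\max(f,f_u^*)$ is feasible, and it is strictly better unless $f\ge f_u^*$. Hence $f\ge f_u^*$, and $U_s(f)\ge\max\{U_s(f_u^*),\rho\}$.

If this inequality were strict, $f$ would be positive on a non-null part of $\{u<0,\ p_s>p_{1-s}\}$. Scaling $f$ down slightly there would preserve feasibility and raise the payoff. So equality holds for both groups, and (1) follows from $\mathrm{DM}=U_1-U_0$. ∎

**Proof of Theorem 2.** The sets $Q_s=\{p_s>p_{1-s}\}$ are one-sided and partition $\mathcal X$. Suppose that $U_s(A)\ge U_{1-s}(A)$. By Lemma A1 we can remove part of $A\cap Q_s$ to get a balanced set $B$ with $\kappa(B)=\kappa(A)$. Lemma 1(ii) gives $\omega(B)=\omega(A)$.

Let $B$ and $B'$ be balanced with $\kappa(B)=\kappa(B')$. Then $B''=(B\cap Q_1)\cup(B'\cap Q_0)$ is balanced. Both $B$ and $B''$ differ from their union only within $Q_0$, so

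$$\omega(B)=\omega(B\cup B'')=\omega(B'').$$

The same argument within $Q_1$ gives $\omega(B'')=\omega(B')$. Therefore $\omega=\psi\circ\kappa$ for some function $\psi$ on $[0,V]$.

Take a balanced $B$ with $\kappa(B)=\rho$, and let $t\in[0,1]$. By Lemma A1, $B$ has a superset $B_t$ with $\kappa(B_t)=\rho+t(V-\rho)$ and $\mu(B_t\setminus B)\le t$. Lemma 1(i) shows that $\psi$ is nonincreasing and that $\psi(V)<\infty$. Lower semicontinuity of $\omega$ as $t\downarrow0$ shows that $\psi$ is right-continuous, and hence lower semicontinuous.

If $f_u=\mathbf 1_A$, then (A.1) at this $A$ gives $\Omega(A)\le\omega(A)$, so $\Omega(A)=\psi(\kappa(A))$. Now (A.1) says that $A$ maximizes $\langle u,\cdot\rangle-\psi(\kappa(\cdot))$ over all sets. By Lemma A1 it does so over all classifiers. The converse is Theorem 1. ∎

**Proof of Corollary 1.** Both maxima in (1) lie in $[V-\delta,V]$, which proves the first claim. For the second, let $f_u=\mathbf 1_A$ and $G=A\cup Q_1$. The proof of Lemma 1(i) gives responses converging to $\mathbf 1_G$. Hence $\delta\ge\mathrm{DM}(G)=V-U_0(A)$. By symmetry, $U_1(A)\ge V-\delta$. ∎

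**Proof of Corollary 2.** Lower semicontinuity of $\Psi$ gives $\Omega(A)=\omega(A)=\psi(\kappa(A))$ for every set $A$. By the Hahn–Banach theorem there is a bounded $h$, orthogonal to every $q_j$ and to $p_1-p_0$, with $\int h|p_1-p_0|=2$.

For $a\in(0,1)$ and small $|t|$, the classifier $a+th$ has $U_0=U_1=aV+t$, and its integrals against the $q_j$ do not depend on $t$. Lemma A1 supplies sets with the same integrals. Thus $\psi$ is locally constant on $(0,V)$, and by right-continuity it is constant on $[0,V)$. Since $\mu(A)<1$ implies $\kappa(A)<V$, Lemma A3 applies.

For the last claim, $p_0+p_1=2$, so linear combinations of $p_0$ and $p_1$ are affine in $p_1-p_0$. This difference takes both signs, and the absolute value is not affine on three points that include both signs. ∎

## Appendix C. Proofs for Section 5

Write $\|E\|=\int_E|\nu|$, so that $|m(E)|\le\|E\|\le\mu(E)$. For $b\in(0,1]$, call $E$ *$b$-pointed* if $\theta\cdot\nu\ge b|\nu|$ on $E$ for some unit vector $\theta$. Such a set is one-sided, and each of its subsets $F$ satisfies $\|F\|\le|m(F)|/b$.

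A family $\mathcal S$ of sets is *$\tau$-stable* if it has the following two properties.

- **(Add)** If $A\in\mathcal S$ and $A\subseteq G$, then some $A'\in\mathcal S$ has $\mu(A'\triangle G)\le\tau$.
- **(Drop)** If $A\in\mathcal S$, the set $T\subseteq A$ is $b$-pointed and $A\setminus T$ is balanced, then some $A'\in\mathcal S$ has $\|A'\triangle(A\setminus T)\|\le\tau/b$.

**Proposition C1 (Emptying the Pool).** *Let $d\ge2$ and suppose that Assumption 1(b) holds. There are $C_0,\tau_0>0$, depending only on $\mu$ and $\nu$, with the following property. If $0<\tau\le\tau_0$ and a $\tau$-stable family contains a set $A_0$ with $\|A_0^c\|\ge C_0\tau$, then it contains a set $A$ with $\|A\|\le C_0\tau$.*

### C.1 Geometric Preparation

Let $Z(E)=\{m(F):F\subseteq E\}$. It is compact and convex, contains $0$ and $m(E)$, and has support function

$$\int_E(\theta\cdot\nu)_+=\tfrac12\,\theta\cdot m(E)+\tfrac12\int_E|\theta\cdot\nu|.$$

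Put $r(E)=\frac12\min_{|\theta|=1}\int_E|\theta\cdot\nu|$, which is positive when $\mu(E)>0$. Write $\mathbb B(w,a)$ for the closed ball with center $w$ and radius $a$. Comparing support functions and using convexity gives two facts.

- **(Z1)** For $t\in[0,1]$, $Z(E)\supseteq\mathbb B\big(t\,m(E),\,2r(E)\min(t,1-t)\big)$.
- **(Z2)** If $Z(E)\supseteq\mathbb B(w,a+a')$ and $\|E\setminus E'\|\le a'$, then $Z(E\cap E')\supseteq\mathbb B(w,a)$.

The next lemma is the only place where $d\ge2$ is used.

**Lemma C1 (Linked Cells).** *There are $b\in(0,1]$ and a partition of $\mathcal X$ into non-null cells $X_1,\dots,X_n$ such that, for each $i<n$, the union $X_i\cup X_{\pi(i)}$ is $b$-pointed for some $\pi(i)>i$.*

*Proof.* No line through the origin carries mass, so the support of $\nu/|\nu|$ contains linearly independent unit vectors $v$ and $w$. Set $b=\min(|v-w|,|v+w|)/8$. Partition the sphere into finitely many Borel pieces of diameter at most $b$, two of which are neighborhoods of $v$ and $w$. The cells are the non-null preimages of the pieces, with $X_{n-1}$ and $X_n$ corresponding to $v$ and $w$.

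Suppose that unit vectors $z,z'$ satisfy $|z+z'|\ge4b$. Then $\theta=(z+z')/|z+z'|$ has inner product at least $2b$ with both, and hence at least $b$ with every point of their pieces. Every unit $z$ satisfies

$$\max(|z+v|,|z+w|)\ge|v-w|/2\ge4b.$$

So each $i<n-1$ can be linked to $n-1$ or to $n$. Since $|v+w|\ge4b$, we can also link $n-1$ to $n$. ∎

Fix these cells and this $b$. Put $M_j=m(X_j)$ and $r=\min_jr(X_j)$. Then $\sum_jM_j=0$ and $\sum_j|M_j|\le1$.

**Lemma C2 (One Exchange).** *Let $\mathcal S$ be $\tau$-stable, $A\in\mathcal S$ and $G\supseteq A$. Let $R_1,R_2\subseteq G$ be disjoint with $b$-pointed union. Suppose that $w_1+w_2=m(G)$ and $Z(R_k)\supseteq\mathbb B(w_k,2\tau)$ for $k=1,2$. Then there are $T_k\subseteq R_k$ and $A'\in\mathcal S$ with*

$$|m(T_k)-w_k|\le\tau,\qquad\big\|A'\triangle\big(G\setminus(T_1\cup T_2)\big)\big\|\le2\tau/b.$$

*The same holds for a single set, that is, with $R_1=\varnothing$, $w_1=0$ and no condition on $Z(R_1)$.*

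*Proof.* By (Add), some $G'\in\mathcal S$ has $\|G'\triangle G\|\le\tau$. By (Z2) we can choose $T_k\subseteq R_k\cap G'$ with $m(T_1)=w_1$ and $m(T_2)=w_2+m(G')-m(G)$. Then $G'\setminus(T_1\cup T_2)$ is balanced. Apply (Drop). ∎

### C.2 Proof of Proposition C1

Put $\sigma=C_2\tau$ and $z=C_3\tau$. We choose large constants in the order $C_1,C_2,C_3,C_0$, and then choose $\tau_0$ small. Constants hidden in $O(\cdot)$ depend only on $\mu$ and $\nu$, and not on these choices.

**Step 1: obtain rejected candidates in all directions.** We construct $A_1\in\mathcal S$ and disjoint sets $F_1,\dots,F_n\subseteq A_1^c$ with

$$m(F_j)=\sigma M_j,\qquad\|F_1\cup\dots\cup F_n\|\le r/2.\tag{C.1}$$

If $C_0\ge nC_3$, some cell contains a set $N\subseteq A_0^c$ with $\|N\|=z$. Cells are $b$-pointed, so $|m(N)|\ge bz$. Apply (Add) with $G=N^c$. For $C_3\ge2/b$ it gives $A\in\mathcal S$ such that $\|A^c\|\le2z$ and $w=m(A)$ satisfies $bz/2\le|w|\le2z$.

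Let $b'=r(\mathcal X)/2$. Every unit $\theta$ has $\int(\theta\cdot\nu)_+\ge r(\mathcal X)$, so $\mu(\theta\cdot\nu>b')>0$. By Assumption 1(b) and compactness,

$$c=\min_{|\theta|=|\theta'|=1}\int(\theta\cdot\nu-b')_+(\theta'\cdot\nu)^2>0.$$

For $\lambda\in\mathbb R^d$, let $g_\lambda=(\lambda\cdot\nu-b'|\lambda|)_+\mathbf 1_A$, so that $0\le g_\lambda\le|\lambda|$. Take $\tau_0$ small enough that $4z\le c$. Since $\|A^c\|\le c/2$,

$$\int g_\lambda\,(\theta'\cdot\nu)^2\ge c|\lambda|/2\qquad\text{for all unit }\theta'.\tag{C.2}$$

For $\theta'=\lambda/|\lambda|$ we have $0<\theta'\cdot\nu\le1$ on $\{g_\lambda>0\}$. So (C.2) gives $\lambda\cdot m(g_\lambda)\ge c|\lambda|^2/2$. The continuous field $\lambda\mapsto m(g_\lambda)-w$ therefore has nonnegative inner product with $\lambda$ on the sphere $|\lambda|=2|w|/c$. By Brouwer's theorem it vanishes at some $\lambda$ in the enclosed ball, and this $\lambda$ satisfies $|w|\le|\lambda|\le4z/c\le1$.

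By Lemma A1, choose $T\subseteq\{g_\lambda>0\}$ having the same integrals of $1$, $\nu$ and $\nu\nu^{\top}$ as $g_\lambda$. Then $T\subseteq A$ is $b'$-pointed, $A\setminus T$ is balanced, and $\mu(T)\le4z/c$. Since $|\theta'\cdot\nu|\ge(\theta'\cdot\nu)^2$, inequality (C.2) gives $r(T)\ge cbz/8$. By (Drop), there is $A_1\in\mathcal S$ with

$$|m(A_1^c)|\le\tau/b',\qquad r(A_1^c)\ge cbz/8-\tau/b',\qquad\|A_1^c\|=O(z).$$

For $C_3$ large, (Z1) gives $Z(A_1^c)\supseteq\mathbb B(0,n\sigma)$. Choose $E_j\subseteq A_1^c$ with $m(E_j)=n\sigma M_j$. By Lemma A1, split each piece of the partition generated by $E_1,\dots,E_n$ into $n$ parts with equal values of $m$. Let $F_j$ be the union of the $j$th parts of the pieces inside $E_j$. These sets are disjoint and satisfy (C.1) when $\tau_0$ is small.

**Step 2: spread the rejections over the cells.** For a set $A$ and a level $t$, define

$$e_j(A,t)=m(X_j\setminus A)-tM_j,\qquad D(A,t)=\sum_j|e_j(A,t)|.$$

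We find $A\in\mathcal S$ with $D(A,\sigma)=O(\tau)$.

Let $F=\bigcup_jF_j$. By (Z1), (Z2) and (C.1), $Z(X_j\setminus F)$ contains $\mathbb B(M_j/2,r/2)$. It also contains $0$, so for $\sigma\le1/2$,

$$Z(X_j\setminus F)\supseteq\mathbb B(\sigma M_j,\sigma r).\tag{C.3}$$

For $j=1,\dots,n$ we construct $T_j\subseteq X_j\setminus F$ with $m(T_j)=\sigma M_j+O(\tau)$, together with $A^{(j)}\in\mathcal S$ such that $\|A^{(j)}\triangle H_j\|=O(\tau)$. Here

$$H_j=\mathcal X\setminus(T_1\cup\dots\cup T_j\cup F_{j+1}\cup\dots\cup F_n).$$

Start from $A^{(0)}=A_1\subseteq H_0$. At stage $j$, put $G=A^{(j-1)}\cup H_{j-1}\cup F_j$. We have $m(H_{j-1})=O(\tau)$ and $\|A^{(j-1)}\setminus H_{j-1}\|=O(\tau)$, so $m(G)=\sigma M_j+O(\tau)$. For $C_2$ large, (C.3) allows us to apply Lemma C2 to the single set $X_j\setminus F\subseteq G$. This gives $T_j$ and $A^{(j)}$.

There are only $n$ stages, and $X_j\setminus H_n=T_j$. Hence $D(A^{(n)},\sigma)\le C_1\tau$ for a constant $C_1$ that does not depend on $C_2$. Put $\beta=4\tau/b$, and take $C_1$ large enough that $(2n^2+1)\beta\le C_1\tau$.

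**Step 3: raise the level without accumulating errors.** We claim that if $t\in[\sigma,1-\sigma]$ and $A\in\mathcal S$ has $D(A,t)\le C_1\tau$, then some $A'\in\mathcal S$ has $D(A',t)\le2n^2\beta$.

For $i=1,\dots,n-1$ in turn, let $k=\pi(i)$. Replace the current set $A$ by the output of Lemma C2 with $G=A\cup X_i\cup X_k$, $R_1=X_i$, $R_2=X_k$ and

$$w_1=tM_i,\qquad w_2=m(G)-tM_i=tM_k-\sum_{j\ne i,k}e_j .$$

Up to deviations whose norms sum to at most $\beta$, this exchange sets $e_i$ to $0$, sets $e_k$ to $-\sum_{j\ne i,k}e_j$, and leaves the other errors unchanged. The new value of $D$ is therefore at most $2D+\beta$, and the new errors satisfy $|\sum_je_j|\le\beta$.

Throughout the $n-1$ exchanges we thus have $D\le2^n(C_1\tau+\beta)$. By (Z1), every application of Lemma C2 is valid provided that

$$2r\sigma\ge2^n(C_1\tau+\beta)+2\tau,$$

which holds for $C_2$ large.

Since $\pi(i)>i$, cell $i$ takes part in no exchange after the $i$th. At the end, $|e_i|\le n\beta$ for all $i<n$. Together with $|\sum_je_j|\le\beta$, this gives $|e_n|\le n^2\beta$ and proves the claim.

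Raising $t$ by at most $\beta$ raises $D$ by at most $\beta$, so the claim can be applied again. Starting from Step 2, finitely many rounds give $A\in\mathcal S$ with $D(A,1-\sigma)\le C_1\tau$. At this level $m(A\cap X_j)=\sigma M_j-e_j$. Since the cells are $b$-pointed,

$$\|A\|\le\frac1b\sum_j|m(A\cap X_j)|\le\frac{(C_1+C_2)\tau}{b}\le C_0\tau$$

for $C_0$ large. ∎

### C.3 Proofs of the Main Results

**Proof of Theorem 3.** Let $\mu(A_0)<1$ and $\omega(A_0)<\infty$. By Lemma 1, the family $\{A:\omega(A)\le\omega(A_0)\}$ is $\tau$-stable for every $\tau>0$. Since $\|A_0^c\|>0$, Proposition C1 gives members $A_k$ with $\|A_k\|\to0$. As $\nu\ne0$ almost everywhere, $\mu(A_k)\to0$. Lower semicontinuity gives $\omega(\varnothing)\le\omega(A_0)$, and Lemma A3 completes the proof. ∎

**Proof of Theorem 4.** Put $\tau=2\varepsilon/p_{\min}\ge2\varepsilon$. We first check that $\mathcal S_t=\{A:\Omega(A)<t\}$ is $\tau$-stable for each real $t$. Let $A\in\mathcal S_t$. We use Lemma A2 with $f_n=\mathbf 1_A$. The resulting responses are sets $A_n$, and they belong to $\mathcal S_t$ for large $n$.

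For (Add), take $B=\varnothing$ and $H=G$. Then $\mu(A_n\setminus G)\to0$, and (NL) gives

$$p_{\min}\,\mu(G\setminus A_n)\le\varepsilon+K\mu(A_n\setminus G).$$

So $\mu(A_n\triangle G)\le\tau$ for large $n$.

For (Drop), take $G=A$ and $H=B=A\setminus T$. By (ND), $|m(A_n)|\le\varepsilon$, so $|m(A_n\cap T)|\le\varepsilon+o(1)$. Since $T$ is $b$-pointed, $\|A_n\triangle B\|\le\varepsilon/b+o(1)$, which is at most $\tau/b$ for large $n$.

Lemma A1 gives $\varphi(k\varepsilon)\le k\varphi(\varepsilon)$ for $k\ge1$, and $\varphi(\varepsilon)\ge\min(\varepsilon,1)$. The left side of (2) is at most $1$, so by enlarging $C$ we may assume $\tau\le\min(\tau_0,1)$.

Let $f_u=\mathbf 1_{A_0}$. If $\|A_0^c\|<C_0\tau$, then $\mu(A_0^c)\le\varphi(C_0\tau)$ and (2) holds. Otherwise fix $t>\Omega(A_0)$. Proposition C1 gives $A\in\mathcal S_t$ with $\mu(A)\le\varphi(C_0\tau)$. Applying (Add) to $A\cup\{u>0\}$ gives $A'\in\mathcal S_t$ with $\mu(A'\triangle\{u>0\})\le\varphi(C_0\tau)+\tau$. The firm weakly prefers $A_0$ to $A'$, so

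$$\langle u,f_u^*-f_u\rangle\le\varphi(C_0\tau)+\tau+t-\Omega(A_0).$$

Letting $t\downarrow\Omega(A_0)$ proves (2).

For the lower bound, let $L=2K\sqrt d$, so that $|p_s-p_{s'}|\le L|\nu|$ for all $s,s'$. By Lemma A1 there is a set $E$ with $\|E\|\le\varepsilon/L$ and $\varphi(\varepsilon)/(2L)\le\mu(E)\le1/2$. The constraint $f\ge\mathbf 1_E$ has responses $\max(f_u^*,\mathbf 1_E)$, so it is deterministic and $\varepsilon$-safe. For the firm $u\equiv-1$, the left side of (2) equals $\mu(E)$. ∎

**Proof of Corollary 3.** (i) The proofs of Theorem 3 and of (2) use only Assumption 1, the bounds on the densities, and the following facts: $d\ge2$, $|\nu|\le1$, $m(\mathcal X)=0$, $|m|\le\Delta$, and $m=0$ if and only if $\Delta=0$. All of these hold for equalized odds. The lower bound holds with $L=4\sqrt2$.

(ii) Write $\eta_s(x)=P(Y=1\mid X=x,S=s)$. On the inputs $(x,s)$ of group $s$, the vector $\nu$ is a nonzero multiple of

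$$\Big(\frac{\eta_s(x)}{P(S=s,Y=1)},\ \frac{1-\eta_s(x)}{P(S=s,Y=0)}\Big).$$

For $\theta\ne0$, the equation $\theta\cdot\nu=0$ thus holds for at most one value of $\eta_s$. Continuity of the distribution of $\eta_s$ gives Assumption 1(b).

In the proof of Theorem 3, Assumption 1(a) and (NL) enter only through Lemma 1(i). If neither group's selection rate falls, the overall selection rate does not fall. The proof of Lemma 1(i) then goes through with $p_s$ replaced by the density of the law of $(X,S)$ with respect to $\mu$, which is positive and bounded. ∎
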